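\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\sj}{\mathsf{j}}
\newcommand{\hs}{\hat{\sigma}_n}
\newcommand{\hth}{\hat{\theta}_n}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clos}{clos}

\begin{document}

\title{A short proof of asymptotic normality\\ for nonsynchronously observed diffusion processes}
\author{Claude}
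\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Ogihara proved that the adaptive maximum-likelihood-type estimator for a nonsynchronously observed diffusion with nonrandom coefficients is asymptotically normal when both the horizon and the sampling frequency grow. We give a short, self-contained proof under the same assumptions. The normalized covariance matrix of the data is the compression of a multiplication operator to a space of step functions, and the matrix estimates follow from this. Consistency is then obtained without finding the limit of the quasi-likelihood, and one Gaussian moment generating function replaces the martingale arguments. The diffusion and drift parameters are treated together, and local asymptotic normality follows from the same expansion.

\medskip
\noindent
{\bf Keywords.}
asymptotic normality; diffusion processes; Gaussian quadratic forms; local asymptotic normality; nonsynchronous observations

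\section{Introduction}

Let $W$ be a two-dimensional standard Wiener process on a probability space $(\Omega,\mathcal F,P)$, and consider the equation
\begin{equation}
dX_t=\mu_t(\theta)\,dt+b_t(\sigma)\,dW_t,\qquad X_0=x_0\in\R^2,
\end{equation}
with nonrandom coefficients $\mu_t(\theta)\in\R^2$ and $b_t(\sigma)\in\R^{2\times2}$. The parameter $\alpha=(\sigma,\theta)$ ranges over $\Theta=\Theta_1\times\Theta_2$, where $\Theta_j\subset\R^{d_j}$ is bounded and open. Each of the components $X^1$ and $X^2$ is recorded on its own random grid in $[0,T_n]$, and the task is to estimate the true value $\alpha_0=(\sigma_0,\theta_0)\in\Theta$.

Data of this kind arise in finance, since two assets are rarely traded at the same instant. For a common grid, quasi-likelihood estimation was developed by Yoshida~\cite{yos92}, Kessler~\cite{kes97}, and Uchida and Yoshida~\cite{uy12}, among others. For distinct grids, Hayashi and Yoshida~\cite{hy05} and Malliavin and Mancino~\cite{mm02} estimated the quadratic covariation. Ogihara and Yoshida~\cite{oy14} introduced a quasi-likelihood on a fixed time interval, and Ogihara~\cite{ogi15} proved that it leads to efficient estimators. The regime $T_n\to\infty$, in which $\theta$ can also be estimated, was settled for nonrandom coefficients by Ogihara~\cite{ogi22}. Recently Ogihara and Uehara~\cite{ou26} treated L\'evy processes, relying on~\cite{ogi22} for matrix estimates and for positivity of the information matrix.

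In this paper we reprove the main theorem of~\cite{ogi22}. The original proof computes the limits of the two quasi-likelihoods at every parameter value, and shows by a delicate eigenvalue inequality that the first limit separates $\sigma_0$ from the other values. It then cuts the score into blocks and checks the conditions of a martingale central limit theorem, using It\^o's formula, fourth moments of quadratic forms, and off-diagonal decay of the inverse covariance matrix. We avoid these steps by means of three observations.
\begin{itemize}
\item The normalized covariance matrix equals $U^*\Sigma U$, where $U$ is an isometry and $\Sigma=bb^\top$. So it inherits the bounds of $\Sigma$, whatever the grids are.
\item For such matrices, the Kullback--Leibler divergence dominates the squared Frobenius distance. This gives separation at finite $n$. The inverse covariance matrix has to be expanded only at $\sigma_0$, to identify the asymptotic variance.
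\item Given the grids, the joint score is a polynomial of degree two in a Gaussian vector. Its explicit moment generating function gives the central limit theorem, and the same formula gives all the moment bounds.
\end{itemize}

The last two observations are standard in Gaussian likelihood theory. See Mardia and Marshall~\cite{mm84} for that theory, and especially Bachoc~\cite{bac14,bac20}, whose use of the Frobenius bound and of diagonalization we follow. Bachoc's theorems concern centered stationary fields and are not invoked here. The first observation develops Proposition~1 and Lemma~2 of~\cite{oy14}, where matrix bounds are read off from covariances of Wiener increments. The Neumann series, the coordinates $(B_1,B_2,\rho)$ and the use of Sobolev's inequality are taken from~\cite{oy14,ogi22}. Moving diagonal sampling matrices through a product is a familiar device for locally Toeplitz sequences~\cite{bgs20}. Our contribution is to combine these ideas into a short proof, which uses no result of the papers above.

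Section~\ref{sec:main} defines the estimator and states the theorems. In Section~\ref{sec:proofs}, we set up the tools (Section~\ref{sec:prelim}) and then prove consistency (Section~\ref{sec:cons}), asymptotic normality (Section~\ref{sec:an}) and local asymptotic normality (Section~\ref{sec:lanproof}). The Gaussian computation is in the Appendix.

\section{Main results}\label{sec:main}

\subsection{Settings}

Let $h_n>0$ and $T_n=nh_n$ satisfy
\begin{equation}\label{rate}
T_n\to\infty,\qquad nh_n^2\to0.
\end{equation}
For $l=1,2$, the component $X^l$ is observed at random times $0=S_0^{n,l}<\dots<S_{M_l}^{n,l}=T_n$. The collection $\Pi_n$ of these times is independent of $W$, and its law does not depend on $\alpha$. Put $I_i^l=(S_{i-1}^{n,l},S_i^{n,l}]$ and $M=M_1+M_2$. We list the intervals of $X^1$ and then those of $X^2$ as $I_1,\dots,I_M$. The interval $I_i$ has length $|I_i|$ and right endpoint $t_i$, and it belongs to the component $\psi(i)\in\{1,2\}$. We write $\E$ for a unit matrix, $\|\cdot\|$ for the operator norm, and $\clos$ for closure.

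Let $\Delta X\in\R^M$ be the vector whose $i$th entry is the increment of $X^{\psi(i)}$ over $I_i$, and let $\Sigma_t=b_tb_t^\top$. Given $\Pi_n$, the vector $\Delta X$ is Gaussian, with mean $\Delta V(\theta)$ and covariance matrix $S_n(\sigma)$ given by
\[
[\Delta V(\theta)]_i=\int_{I_i}\mu_t^{\psi(i)}(\theta)\,dt,\qquad
[S_n(\sigma)]_{ij}=\int_{I_i\cap I_j}[\Sigma_t(\sigma)]_{\psi(i),\psi(j)}\,dt.
\]
The estimators $\hs$ and $\hth$ are measurable maximizers, over $\clos(\Theta_1)$ and $\clos(\Theta_2)$ respectively, of
\begin{align*}
H_n^1(\sigma)&=-\tfrac12\Delta X^\top S_n^{-1}(\sigma)\Delta X-\tfrac12\log\det S_n(\sigma),\\
H_n^2(\theta)&=-\tfrac12(\Delta X-\Delta V(\theta))^\top S_n^{-1}(\hs)(\Delta X-\Delta V(\theta)).
\end{align*}

\subsection{Asymptotic normality of the estimator}

The assumptions are those of~\cite{ogi22}. Each of the sets $O=\Theta,\Theta_1,\Theta_2$ is assumed to admit Sobolev's inequality: for $q>\dim O$ and $F\in C^1(O)$,
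\begin{equation}\label{sobolev}
\sup_O|F|\le C_q\big(\|F\|_{L^q(O)}+\|\partial F\|_{L^q(O)}\big).
\end{equation}
We say that a function $g$ of time \emph{has a mean} if $\av{g}=\lim_{T\to\infty}T^{-1}\int_0^Tg_t\,dt$ exists. Put
\[
\rho_t(\sigma)=\frac{[\Sigma_t(\sigma)]_{12}}{\sqrt{[\Sigma_t(\sigma)]_{11}[\Sigma_t(\sigma)]_{22}}},\qquad
B_{l,t}(\sigma)=\sqrt{\frac{[\Sigma_t(\sigma_0)]_{ll}}{[\Sigma_t(\sigma)]_{ll}}},\qquad
\phi_{l,t}(\theta)=\frac{\mu_t^l(\theta)-\mu_t^l(\theta_0)}{\sqrt{[\Sigma_t(\sigma_0)]_{ll}}},
\]
and $\rho_{t,0}=\rho_t(\sigma_0)$.

\begin{description}
\item[Assumption (A1).] We have $c_1\E\le\Sigma_t(\sigma)\le c_2\E$ for all $t,\sigma$, with constants $c_1,c_2>0$. For $0\le k\le4$, the derivatives $\partial_\theta^k\mu_t$ and $\partial_\sigma^kb_t$ are bounded and continuous on $[0,\infty)\times\clos(\Theta)$, and are uniformly continuous in $t$, uniformly in $\alpha$.
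\item[Assumption (A2).] The mesh $r_n=\max_i|I_i|$ tends to $0$ in probability.
\item[Assumption (A3).] At each point of $\clos(\Theta)$, the functions
\[
F\big((\partial_\sigma^kB_{l,t})_{0\le k\le4,\,l=1,2},(\partial_\sigma^k\rho_t)_{1\le k\le4}\big)\rho_t^{i_1}\rho_{t,0}^{i_2},\qquad
\partial_\sigma^{i_3}\log B_{l,t},\qquad
\partial_\theta^{i_3}(\phi_{l,t}\phi_{l',t})\rho_{t,0}^{i_1}
\]
have means, which are continuous in the parameter. Here $F$ is any polynomial of degree at most $4$, $i_1\ge0$, $i_2\in\{0,1\}$, $0\le i_3\le4$, and $l,l'\in\{1,2\}$.
\end{description}

The next two conditions are required for every partition $0=s_0<s_1<\cdots$ whose gaps are at most $1$ and bounded away from $0$, with constants that do not depend on the partition. Let $q_n=\max\{k;s_k\le T_n\}$. Let $\E_{(k)}^l$ be the $M_l\times M_l$ diagonal projection onto the indices $i$ with $\sup I_i^l\in(s_{k-1},s_k]$, and let $M_{l,k}=\tr\E_{(k)}^l$. We say that an array $(x_{n,k})$ \emph{has density} $a$ if
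\begin{equation}\label{density}
\max_{1\le k\le q_n}|x_{n,k}-a(s_k-s_{k-1})|\toP0.
\end{equation}
Finally, put
\[
G=\bigg(\frac{|I_i^1\cap I_j^2|}{|I_i^1|^{1/2}|I_j^2|^{1/2}}\bigg)_{i\le M_1,\,j\le M_2},\qquad \I_l=(|I_i^l|^{1/2})_{i\le M_l}.
\]

\begin{description}
\item[Assumption (A4).] For $l=1,2$, the array $h_nM_{l,k}$ has a density $a_0^l>0$, and $(h_nM_{l,q_n+1})_n$ is tight. For $p\ge1$, the array $h_n\tr(\E_{(k)}^1(GG^\top)^p)$ has a density $a_p^1\ge0$.
\item[Assumption (A5).] For $p\ge0$, the arrays
\[
\I_1^\top\E_{(k)}^1(GG^\top)^p\I_1,\qquad \I_1^\top\E_{(k)}^1(GG^\top)^pG\I_2,\qquad \I_2^\top\E_{(k)}^2(G^\top G)^p\I_2
\]
have nonnegative densities $f_p^{1,1}$, $f_p^{1,2}$ and $f_p^{2,2}$, respectively.
\item[Assumption (A6).] We have $a_1^1>0$ and, with constants $c_3,c_4>0$ and for all $\alpha\in\clos(\Theta)$,
\begin{align*}
\limsup_{T\to\infty}\frac1T\int_0^T\|\Sigma_t(\sigma)-\Sigma_t(\sigma_0)\|^2dt&\ge c_3|\sigma-\sigma_0|^2,\\
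\limsup_{T\to\infty}\frac1T\int_0^T|\mu_t(\theta)-\mu_t(\theta_0)|^2dt&\ge c_4|\theta-\theta_0|^2.
\end{align*}
\end{description}
Sufficient conditions in terms of mixing point processes can be found in~\cite[Section 2.4]{ogi22}.

For $u=(u_1,u_2)\in\R^{d_1}\times\R^{d_2}$, a dot denotes the derivative at $\alpha_0$ in the direction $u$. Put $\A(\rho)=\sum_{p\ge1}a_p^1\rho^{2p}$ and $\kappa_t=\dot\rho_t-\rho_{t,0}(\dot B_{1,t}+\dot B_{2,t})$, and let
\begin{align*}
\gamma_{1,t}&=2\sum_{l=1}^2\big(a_0^l+\A(\rho_{t,0})\big)\dot B_{l,t}^2+\frac{\A'(\rho_{t,0})}{\rho_{t,0}}\dot\rho_t^2-\frac{\A(\rho_{t,0})}{\rho_{t,0}^2}\kappa_t^2,\\
\gamma_{2,t}&=\sum_{p=0}^\infty\rho_{t,0}^{2p}\Big\{f_p^{1,1}\dot\phi_{1,t}^2+f_p^{2,2}\dot\phi_{2,t}^2-2\rho_{t,0}f_p^{1,2}\dot\phi_{1,t}\dot\phi_{2,t}\Big\},
\end{align*}
where the quotients are read as power series. Define symmetric matrices $\Gamma_1,\Gamma_2$ by $u_j^\top\Gamma_ju_j=\av{\gamma_j}$, and let $\Gamma=\diag(\Gamma_1,\Gamma_2)$.

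\begin{theorem}[Theorem 2.1 of~\cite{ogi22}]\label{main}
Under (A1)--(A6), the matrix $\Gamma$ is well defined and positive definite, and
\[
\big(\sqrt n(\hs-\sigma_0),\sqrt{T_n}(\hth-\theta_0)\big)\tod N(0,\Gamma^{-1}).
\]
\end{theorem}

\begin{remark}
We have corrected three misprints in the July 2022 version of~\cite{ogi22}. There, the displayed formula for the covariance matrix $S_n$ has an extra factor $[G]_{ij}$. The definition of $B_{l,t}$ lacks the square root that appears in the proofs. And $\gamma_{1,t}$ has the opposite sign, which is incompatible with $\Gamma_1>0$. Our conventions agree with those of~\cite{ou26}. The proof below is unchanged if (A3) is imposed on $B_{l,t}^2$ instead of $B_{l,t}$.

The condition $nh_n^2\to0$ is not displayed in that version, but it is used in its equation (3.7), and it cannot be dropped. Indeed, take $\mu_t=(\theta,\theta)^\top$, $b_t=\sqrt\sigma\,\E$, $\Theta=(1/2,2)^2$, $\alpha_0=(1,1)$ and $S_i^{n,l}=ih_n$ with $h_n\to0$. Then $\hs=|\Delta X|^2/(2T_n)$ with probability tending to one, so that $\sqrt n(\hs-1-h_n)\tod N(0,1)$.
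\end{remark}

\subsection{Local asymptotic normality}\label{sec:lan}

Our argument also gives Theorem 2.2 of~\cite{ogi22}, together with the expansion of the estimator that expresses its efficiency. Let $P_{\alpha,n}$ be the law of $(\Pi_n,\Delta X)$ under $\alpha$, and put $\epsilon_nu=(n^{-1/2}u_1,T_n^{-1/2}u_2)$.

\begin{theorem}\label{lan}
Under (A1)--(A6), there are statistics $\Xi_n$ such that, under $P_{\alpha_0,n}$, we have $\Xi_n\tod N(0,\Gamma)$,
\begin{equation}\label{linear}
\big(\sqrt n(\hs-\sigma_0),\sqrt{T_n}(\hth-\theta_0)\big)=\Gamma^{-1}\Xi_n+o_p(1),
\end{equation}
and, for every $u\in\R^{d_1+d_2}$,
\[
\log\frac{dP_{\alpha_0+\epsilon_nu,n}}{dP_{\alpha_0,n}}=u^\top\Xi_n-\frac12u^\top\Gamma u+o_p(1).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

Conditions (A1)--(A6) are in force throughout. The letters $c$ and $C$ denote positive constants independent of $n$, $t$ and $\alpha$. We write $\av{g}_n=T_n^{-1}\int_0^{T_n}g_t\,dt$.

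\subsection{Preliminary results}\label{sec:prelim}

\emph{We may assume that the grids are nonrandom.} Indeed, we use only the partitions $s_k=k/N$ with $N\in\mathbb N$. The mesh $r_n$, the ratios $h_nM_{l,q_n+1}/T_n$ and the maxima~\eqref{density} in (A4) and (A5) then form countably many sequences that tend to $0$ in probability. Any subsequence has a further subsequence along which they all tend to $0$ almost surely. Along it, the theorems for nonrandom grids apply conditionally on $\Pi_n$, by independence. The limit laws do not depend on the grids, so dominated convergence removes the conditioning.

Let $e_1,e_2$ be the standard basis of $\R^2$. The functions $|I_i|^{-1/2}1_{I_i}e_{\psi(i)}$ are orthonormal in $L^2([0,T_n];\R^2)$. Hence
\[
U:\R^M\to L^2([0,T_n];\R^2),\qquad Ux=\sum_{i=1}^Mx_i|I_i|^{-1/2}1_{I_i}e_{\psi(i)},
\]
is an isometry. Matrix-valued functions of $t$ act on $L^2$ by multiplication. With $\D=\diag(|I_i|)_{i\le M}$ and $\sj=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, a comparison of entries gives
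\begin{align*}
K(\sigma)&:=\D^{-1/2}S_n(\sigma)\D^{-1/2}=U^*\Sigma(\sigma)U,&
J&:=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}=U^*\sj U,\\
m(\theta)&:=\D^{-1/2}\Delta V(\theta)=U^*\mu(\theta),&
\I&:=\begin{pmatrix}\I_1\\\I_2\end{pmatrix}=U^*(e_1+e_2).
\end{align*}
Thus $\|J\|\le1$ and $|\I|^2=2T_n$. By (A1) and the rule $\partial K^{-1}=-K^{-1}(\partial K)K^{-1}$, we also have
\begin{equation}\label{bounds}
c_1\E\le K\le c_2\E,\qquad \|\partial_\sigma^kK\|+\|\partial_\sigma^kK^{-1}\|\le C,\qquad |\partial_\theta^km|\le C\sqrt{T_n}\qquad(0\le k\le3).
\end{equation}
In particular, $S_n(\sigma)$ is invertible.

Let $g=\diag(g_1,g_2)$ be a bounded, uniformly continuous function of $t$, with modulus of continuity $\omega$. A scalar function is identified with a multiple of $\E$. Put
\[
g^\sharp=\diag(g_2,g_1),\qquad \tilde g=\diag\big(g_{\psi(i)}(t_i)\big)_{i\le M}.
\]
Write $A\approx A'$ if $\|A-A'\|\to0$ as $n\to\infty$. This relation respects sums and products of bounded sequences. The error bounds in the next two lemmas depend on $g$ only through $\sup\|g\|$ and $\omega$. By (A1), they will therefore be uniform in $\alpha$ in our applications.

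\begin{lemma}\label{commute}
We have $gU\approx U\tilde g$, $\;U^*g\approx\tilde gU^*$ and $\tilde gJ\approx J\widetilde{g^\sharp}$.
\end{lemma}

\begin{proof}
On $I_i$, the component $\psi(i)$ of $(gU-U\tilde g)x$ is that of $Ux$ multiplied by $g_{\psi(i)}(t)-g_{\psi(i)}(t_i)$. So $\|gU-U\tilde g\|\le\omega(r_n)$. The second relation is the adjoint of the first. Finally, $\tilde gJ\approx U^*g\sj U=U^*\sj g^\sharp U\approx J\widetilde{g^\sharp}$.
\end{proof}

\begin{lemma}\label{riemann}
Put $a_p^2=a_p^1$ for $p\ge1$. For each $p\ge0$, we have $\tr(\tilde gJ^{2p+1})=0$ and
\begin{align}
n^{-1}\tr(\tilde gJ^{2p})&=\av{a_p^1g_1+a_p^2g_2}_n+o(1),\label{r1}\\
T_n^{-1}\I^\top\tilde gJ^{2p}\I&=\av{f_p^{1,1}g_1+f_p^{2,2}g_2}_n+o(1),\label{r2}\\
T_n^{-1}\I^\top\tilde gJ^{2p+1}\I&=f_p^{1,2}\av{g_1+g_2}_n+o(1).\label{r3}
\end{align}
Moreover, $M=O(n)$, and the constants $a_p^l$ and $f_p^{l,l'}$ are bounded in $p$.
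\end{lemma}

\begin{proof}
We have $J^{2p}=\diag((GG^\top)^p,(G^\top G)^p)$, and odd powers of $J$ have zero diagonal. By linearity, we may assume that $g$ has only one nonzero entry $g_l$. Each left side then equals $T_n^{-1}\sum_{\psi(i)=l}w_ig_l(t_i)$, with nonnegative weights $w_i=h_n[J^{2p}]_{ii}$ or $w_i=|I_i|^{1/2}[J^j\I]_i$, where $j\in\{2p,2p+1\}$.

Take $s_k=k/N$, and let $\nu_k$ be the sum of these weights over $t_i\in(s_{k-1},s_k]$. For the first kind of weight, $\nu_{q_n+1}\le h_nM_{l,q_n+1}$. For the second, $\nu_{q_n+1}\le(1+r_n)^{1/2}|\I|$ by the Cauchy--Schwarz inequality. In both cases $\nu_{q_n+1}=o(T_n)$. With two exceptions treated below, (A4) and (A5) say that $\max_{k\le q_n}|\nu_k-a/N|\to0$, where $a$ is the asserted coefficient of $g_l$. Replacing $g_l$ by its average on each cell, we get
\[
\Big|T_n^{-1}\sum_{\psi(i)=l}w_ig_l(t_i)-a\av{g_l}_n\Big|\le a\,\omega(1/N)+o(1)\sup|g_l|.
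\]
Let $n\to\infty$ and then $N\to\infty$. The case $p=0$ of~\eqref{r1} is among those now proved, and it gives $M=O(n)$.

The exceptions are $l=2$ in~\eqref{r1} with $p\ge1$, and $l=2$ in~\eqref{r3}. They reduce to $l=1$, because Lemma~\ref{commute} gives
\begin{align*}
\tr(\tilde gJ^{2p})&=\tr(J\widetilde{g^\sharp}J^{2p-1})+o(n)=\tr(\widetilde{g^\sharp}J^{2p})+o(n),\\
\I^\top\tilde gJ^{2p+1}\I&=\I^\top J^{2p+1}\tilde g\I=\I^\top\widetilde{g^\sharp}J^{2p+1}\I+o(T_n).
\end{align*}
For boundedness in $p$, take $g=\E$ and use $\|J\|\le1$.
\end{proof}

We now split the quasi-likelihoods into nonrandom parts and fluctuations. Put $K_0=K(\sigma_0)$, $m_0=m(\theta_0)$ and $Z=\D^{-1/2}\Delta X-m_0\sim N(0,K_0)$. With $K=K(\sigma)$ and $m=m(\theta)$, define
\begin{align*}
D_n^1(\sigma)&=\frac{\tr(K^{-1}K_0)-M-\log\det(K^{-1}K_0)}{2n},&
\xi_n^1(\sigma)&=\frac{\tr(K^{-1}K_0)-Z^\top K^{-1}Z}{2\sqrt n},\\
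D_n^2(\sigma,\theta)&=\frac{(m-m_0)^\top K^{-1}(m-m_0)}{2T_n},&
\xi_n^2(\sigma,\theta)&=\frac{(m-m_0)^\top K^{-1}Z}{\sqrt{T_n}},
\end{align*}
and $\zeta_n(\sigma)=-n^{-1/2}m_0^\top K^{-1}(Z+m_0/2)$. Expanding the squares, we find
\begin{equation}\label{split}
\begin{split}
H_n^1(\sigma)&=-nD_n^1(\sigma)+\sqrt n\,(\xi_n^1+\zeta_n)(\sigma)+(\text{a term free of }\sigma),\\
H_n^2(\theta)&=-T_nD_n^2(\hs,\theta)+\sqrt{T_n}\,\xi_n^2(\hs,\theta)+(\text{a term free of }\theta).
\end{split}
\end{equation}
Differentiation gives
\begin{equation}\label{grad}
\partial_\sigma D_n^1=\frac1{2n}\tr\big(K^{-1}(\partial_\sigma K)K^{-1}(K-K_0)\big).
\end{equation}
Thus $D_n^1$ and $\partial_\sigma D_n^1$ vanish at $\sigma_0$. Likewise, $D_n^2$, $\partial_\theta D_n^2$ and $\xi_n^2$ vanish at $(\sigma,\theta_0)$ for \emph{every} $\sigma$.

\begin{lemma}\label{fluct}
The third derivatives of $D_n^1$ and $D_n^2$ are bounded uniformly in $n$ and $\alpha$. For $0\le k\le2$ and $j=1,2$,
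\[
\sup_{\clos(\Theta)}|\partial_\alpha^k\xi_n^j|=O_p(1),\qquad \sup_{\clos(\Theta_1)}|\partial_\sigma^k\zeta_n|=o_p(1).
\]
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{bounds}, \eqref{grad} and $M=O(n)$. Next, consider a partial derivative of order at most $3$. By~\eqref{bounds}, that of $\xi_n^1$ has the form $n^{-1/2}(Z^\top AZ-E[Z^\top AZ])$ with $A$ symmetric and $\|A\|\le C$, and that of $\xi_n^2$ has the form $v^\top Z$ with $|v|\le C$. Lemma~\ref{gauss}(ii), applied to $z=K_0^{-1/2}Z$, bounds their $L^q(P)$ norms uniformly in $n$ and $\alpha$. For $\zeta_n$, the corresponding bound is $C_q(\sqrt{T_n}+T_n)/\sqrt n$, which tends to $0$ by~\eqref{rate}. Now take $q>d_1+d_2$, raise~\eqref{sobolev} to the power $q$, and take expectations.
\end{proof}

\subsection{Consistency of $\hs$ and $\hth$}\label{sec:cons}

\begin{proposition}\label{separation}
Uniformly on $\clos(\Theta)$,
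\[
D_n^1(\sigma)\ge c|\sigma-\sigma_0|^2-o(1),\qquad D_n^2(\sigma,\theta)\ge c|\theta-\theta_0|^2-o(1).
\]
\end{proposition}

\begin{proof}
The eigenvalues $\lambda_i$ of $K^{-1/2}K_0K^{-1/2}$ lie in $[c_1/c_2,c_2/c_1]$, where $\lambda-1-\log\lambda\ge c(\lambda-1)^2$. Hence
\[
2nD_n^1=\sum_i(\lambda_i-1-\log\lambda_i)\ge c\tr\big((K^{-1/2}(K_0-K)K^{-1/2})^2\big)\ge cc_2^{-2}\tr\big((K-K_0)^2\big).
\]
Write $\Sigma(\sigma)-\Sigma(\sigma_0)=g+\eta\sj$, with $g$ diagonal and $\eta$ scalar. Then $K-K_0\approx\tilde g+\tilde\eta J$, and Lemmas~\ref{commute} and~\ref{riemann} give
\[
n^{-1}\tr\big((K-K_0)^2\big)=\av{a_0^1g_1^2+a_0^2g_2^2+2a_1^1\eta^2}_n+o(1).
\]
All three coefficients are positive. For the drift, $2T_nD_n^2\ge c_2^{-1}\|U(m-m_0)\|_{L^2}^2$. The function $U(m-m_0)$ is obtained by averaging each component of $\mu(\theta)-\mu(\theta_0)$ over its observation intervals, so it differs from $\mu(\theta)-\mu(\theta_0)$ by $o(1)$ uniformly. We conclude that, uniformly in $\alpha$,
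\begin{equation}\label{sep1}
D_n^1\ge c\av{\|\Sigma(\sigma)-\Sigma(\sigma_0)\|^2}_n-o(1),\qquad
D_n^2\ge c\av{|\mu(\theta)-\mu(\theta_0)|^2}_n-o(1).
\end{equation}

It remains to turn the pointwise upper limits in (A6) into uniform lower bounds. The map $\Sigma\mapsto([\Sigma]_{11},[\Sigma]_{22},\rho)$ is a diffeomorphism on the positive definite cone, hence bi-Lipschitz on the compact set $\{c_1\E\le\Sigma\le c_2\E\}$. So the two integrands in~\eqref{sep1} are bounded above and below by constant multiples of
\[
\chi_{1,t}=\sum_{l=1}^2(B_{l,t}^2-1)^2+(\rho_t-\rho_{t,0})^2\qquad\text{and}\qquad\chi_{2,t}=\phi_{1,t}^2+\phi_{2,t}^2,
\]
respectively. By (A3), each $\chi_j$ and its gradient in the parameter have means. Thus $\av{\chi_j}_n$ and its gradient converge pointwise and boundedly, and so they are Cauchy in $L^q(\Theta_j)$. By~\eqref{sobolev} and continuity, $\av{\chi_j}_n\to\av{\chi_j}$ uniformly on $\clos(\Theta_j)$. Finally, (A6) gives $\av{\chi_1}\ge c|\sigma-\sigma_0|^2$ and $\av{\chi_2}\ge c|\theta-\theta_0|^2$.
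\end{proof}

Since $H_n^1(\hs)\ge H_n^1(\sigma_0)$ and $H_n^2(\hth)\ge H_n^2(\theta_0)$, the decomposition~\eqref{split} and Lemma~\ref{fluct} give $D_n^1(\hs)=O_p(n^{-1/2})$ and $D_n^2(\hs,\hth)=O_p(T_n^{-1/2})$. By Proposition~\ref{separation},
\begin{equation}\label{consistent}
(\hs,\hth)\toP\alpha_0.
\end{equation}

\subsection{Asymptotic normality of $\hs$ and $\hth$}\label{sec:an}

Put $\Gamma_{1,n}=\partial_\sigma^2D_n^1(\sigma_0)$ and $\Gamma_{2,n}=\partial_\theta^2D_n^2(\alpha_0)$. By~\eqref{grad} and the definition of $D_n^2$,
\begin{equation}\label{fisher}
u_1^\top\Gamma_{1,n}u_1=\frac1{2n}\tr\big((K_0^{-1}\dot K)^2\big),\qquad u_2^\top\Gamma_{2,n}u_2=\frac1{T_n}\dot m^\top K_0^{-1}\dot m.
\end{equation}

\begin{proposition}\label{information}
For $j=1,2$, the matrix $\Gamma_j$ is well defined and positive definite, and $\Gamma_{j,n}\to\Gamma_j$.
\end{proposition}

\begin{proof}
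Fix $u$, suppress $t$, and write $\rho=\rho_{t,0}$. By (A1), $\bar\rho=\sup_t|\rho_{t,0}|<1$. Put
\[
\Lambda=\diag\big([\Sigma(\sigma_0)]_{ll}^{1/2}\big)_{l=1,2},\qquad B=\diag(B_1,B_2),\qquad\beta=\dot B,\qquad\varphi=\diag(\dot\phi_1,\dot\phi_2).
\]
Differentiating $\Sigma(\sigma)=\Lambda B^{-1}(\E+\rho_t(\sigma)\sj)B^{-1}\Lambda$ at $\sigma_0$, where $B=\E$, gives $\dot\Sigma=\Lambda(\kappa\sj-2\beta)\Lambda$. Also $\dot\mu=\Lambda\varphi(e_1+e_2)$. By Lemma~\ref{commute},
\[
K_0\approx\tilde\Lambda(\E+\tilde\rho J)\tilde\Lambda,\qquad
\dot K\approx\tilde\Lambda(\tilde\kappa J-2\tilde\beta)\tilde\Lambda,\qquad
|\dot m-\tilde\Lambda\tilde\varphi\I|=o(\sqrt{T_n}).
\]
Both sides of the first relation have bounded inverses, so $K_0^{-1}\approx\tilde\Lambda^{-1}\sum_{j\ge0}(-\tilde\rho J)^j\tilde\Lambda^{-1}$. The factors $\tilde\Lambda$ cancel in~\eqref{fisher}, which becomes
\begin{align}
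u_1^\top\Gamma_{1,n}u_1&=\sum_{j,k\ge0}\frac1{2n}\tr\big((-\tilde\rho J)^j(\tilde\kappa J-2\tilde\beta)(-\tilde\rho J)^k(\tilde\kappa J-2\tilde\beta)\big)+o(1),\label{series1}\\
u_2^\top\Gamma_{2,n}u_2&=\sum_{j\ge0}\frac1{T_n}\I^\top\tilde\varphi(-\tilde\rho J)^j\tilde\varphi\I+o(1).\label{series2}
\end{align}
The terms are bounded by $C\bar\rho^{\,j+k}$ and $C\bar\rho^{\,j}$, so we may take limits term by term. In each term, we move the diagonal factors to the left by Lemma~\ref{commute} and then apply Lemma~\ref{riemann}. The resulting functions have means by (A3) at $\alpha_0$. For~\eqref{series2}, this is because $2\dot\phi_l\dot\phi_{l'}$ is the second directional derivative of $\phi_l\phi_{l'}$ at $\theta_0$. The series defining $\gamma_1$ and $\gamma_2$ converge uniformly in $t$, so their means exist and can be computed termwise.

In~\eqref{series2}, the coefficient of $J^{2p}$ is $\rho^{2p}\varphi^2$, and that of $J^{2p+1}$ is $-\rho^{2p+1}\varphi\varphi^\sharp=-\rho^{2p+1}\dot\phi_1\dot\phi_2\E$. By~\eqref{r2} and~\eqref{r3}, the limit is $\av{\gamma_2}$.

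In~\eqref{series1}, only even powers of $J$ contribute. The coefficient of $J^0$ is $4\beta^2$. For $p\ge1$, the pairs with $j+k=2p-2$, $2p-1$ and $2p$ give, in this order, the three parts of the coefficient of $J^{2p}$:
\[
g^{(p)}=(2p-1)\rho^{2p-2}\kappa^2\E+2p\rho^{2p-1}\kappa(3\beta+\beta^\sharp)+4\rho^{2p}\big\{(p+1)\beta^2+p\beta\beta^\sharp\big\}.
\]
Since $\kappa+\rho\tr\beta=\dot\rho$, the trace of this $2\times2$ matrix is
\[
\tr g^{(p)}=\rho^{2p-2}(4p\dot\rho^2-2\kappa^2)+4\rho^{2p}(\dot B_1^2+\dot B_2^2).
\]
By~\eqref{r1}, the limit of~\eqref{series1} is the mean of $2\sum_la_0^l\dot B_l^2+\frac12\sum_{p\ge1}a_p^1\tr g^{(p)}=\gamma_1$.

For small $u_1$, Proposition~\ref{separation}, Lemma~\ref{fluct} and Taylor's formula give
\[
c|u_1|^2-o(1)\le D_n^1(\sigma_0+u_1)\le\tfrac12u_1^\top\Gamma_{1,n}u_1+C|u_1|^3.
\]
Letting $n\to\infty$ and then $u_1\to0$ along rays, we get $\Gamma_1\ge2c\E$. The same inequalities for $D_n^2(\sigma_0,\theta_0+u_2)$ give $\Gamma_2\ge2c\E$.
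\end{proof}

\noindent
{\bf Proof of Theorem~\ref{main}.}
Let $\Xi_n=(\partial_\sigma\xi_n^1(\sigma_0),\partial_\theta\xi_n^2(\alpha_0))$. In terms of the standard Gaussian vector $z=K_0^{-1/2}Z$,
\[
u^\top\Xi_n=\tfrac12(z^\top Az-\tr A)+v^\top z,\qquad A=n^{-1/2}K_0^{-1/2}\dot KK_0^{-1/2},\quad v=T_n^{-1/2}K_0^{-1/2}\dot m.
\]
Here $\|A\|\to0$ by~\eqref{bounds}, and $\frac12\tr(A^2)+|v|^2\to u^\top\Gamma u$ by~\eqref{fisher} and Proposition~\ref{information}. Lemma~\ref{gauss}(i) shows that $E[\exp(u^\top\Xi_n)]\to\exp(u^\top\Gamma u/2)$ for every $u$. Convergence of moment generating functions implies convergence in law, so $\Xi_n\tod N(0,\Gamma)$.

By~\eqref{consistent}, with probability tending to one, $(\hs,\hth)$ lies in a fixed open ball in $\Theta$ centered at $\alpha_0$. On this event, the first-order conditions for~\eqref{split} read
\[
\sqrt n\,\partial_\sigma D_n^1(\hs)=\partial_\sigma(\xi_n^1+\zeta_n)(\hs),\qquad
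\sqrt{T_n}\,\partial_\theta D_n^2(\hs,\hth)=\partial_\theta\xi_n^2(\hs,\hth).
\]
By Lemma~\ref{fluct} and~\eqref{consistent}, the right sides together equal $\Xi_n+o_p(1)$. Since $\partial_\sigma D_n^1(\sigma_0)=0$ and $\partial_\theta D_n^2(\hs,\theta_0)=0$, the left sides equal
\[
\int_0^1\partial_\sigma^2D_n^1\big(\sigma_0+s(\hs-\sigma_0)\big)ds\,\sqrt n(\hs-\sigma_0),\qquad
\int_0^1\partial_\theta^2D_n^2\big(\hs,\theta_0+s(\hth-\theta_0)\big)ds\,\sqrt{T_n}(\hth-\theta_0).
\]
The third derivatives of $D_n^j$ are bounded, so~\eqref{consistent} and Proposition~\ref{information} show that the integrals converge in probability to the invertible matrices $\Gamma_1$ and $\Gamma_2$. This proves~\eqref{linear}, and the theorem follows.
\qed

\subsection{Proof of the result in Section~\ref{sec:lan}}\label{sec:lanproof}

\noindent
{\bf Proof of Theorem~\ref{lan}.}
Only the expansion of the likelihood ratio remains. Under $\alpha$, the vector $\D^{-1/2}\Delta X$ has the law $N(m(\theta),K(\sigma))$. Hence we have exactly
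\[
\log\frac{dP_{\alpha,n}}{dP_{\alpha_0,n}}=\Big\{\sqrt n\big(\xi_n^1(\sigma)-\xi_n^1(\sigma_0)\big)-nD_n^1(\sigma)\Big\}+\Big\{\sqrt{T_n}\,\xi_n^2(\sigma,\theta)-T_nD_n^2(\sigma,\theta)\Big\}.
\]
Put $\alpha=\alpha_0+\epsilon_nu$. Expand the first bracket around $\sigma_0$, and the second around $\theta_0$ with $\sigma$ fixed. By Lemma~\ref{fluct} and Proposition~\ref{information}, the sum is $u^\top\Xi_n-\frac12u^\top\Gamma u+o_p(1)$.
\qed

\appendix
\section{Appendix}

The following facts are classical. We include the proof for completeness.

\begin{lemma}\label{gauss}
Let $z\sim N(0,\E)$, let $A$ be a symmetric matrix, and let $v$ be a vector. Put
\[
Q=\tfrac12(z^\top Az-\tr A)+v^\top z,\qquad s=\big(\tfrac12\tr(A^2)+|v|^2\big)^{1/2}.
\]
\begin{itemize}
\item[(i)] If $\|A\|\le1/2$, then $|\log E[e^Q]-s^2/2|\le\|A\|s^2$.
\item[(ii)] For every $A$ and $q\ge1$, we have $E[|Q|^q]\le C_qs^q$, where $C_q$ depends only on $q$.
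\end{itemize}
\end{lemma}

\begin{proof}
After a rotation, $A=\diag(\lambda_i)$. If $\|A\|\le1/2$, one-dimensional Gaussian integrals give
\[
\log E[e^Q]=\frac12\sum_i\Big\{-\lambda_i-\log(1-\lambda_i)+\frac{v_i^2}{1-\lambda_i}\Big\}.
\]
For $|\lambda|\le1/2$, we have $|\lambda+\log(1-\lambda)+\lambda^2/2|\le|\lambda|^3$ and $|(1-\lambda)^{-1}-1|\le2|\lambda|$. This proves (i).

For (ii), we may assume $s>0$. Since $\|A\|\le\sqrt2s$, part (i) applies to $\pm Q/(3s)$ and gives $E[e^{|Q|/(3s)}]\le2e^{1/9}$. This bounds every moment of $Q/s$.
\end{proof}

\end{document}
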